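# On the Cost of Predicting Classical Variational Inequality Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Magnanti and Perakis proved that the averages of the projection algorithm converge to a solution of any f-monotone variational inequality over a compact convex set in $R^n$. We ask how many evaluations of the problem function any method needs to find, within $\epsilon$, the point that this algorithm reaches in $k$ steps. On the unit ball, for $k$ at least of order $\epsilon^{-n-1}$, we construct examples that force every deterministic method to use $(c/\epsilon)^{\lfloor n/2\rfloor+1}$ evaluations. For fixed $n$ this exponent is exact. Up to a power of $\log(k/\epsilon)$, that many evaluations determine the first $k$ iterates of any nonexpansive self-map of a compact convex set. We count evaluations only, not arithmetic.

For the averages, and for their limit when the $k$th iterate is promised to lie near it, our lower bound has exponent $\lceil n/2\rceil$ for $n\ge2$. This is exact in odd dimensions. We also give a weaker exponential lower bound for randomized methods. For gradient problems with the usual step size, $O(n/\epsilon)$ evaluations suffice up to logarithms.

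## 1 Introduction

Given a compact convex set $K\subseteq R^n$ and a function $f:K\to R^n$, the variational inequality problem is

$$VI(f,K):\quad \text{find } x^*\in K \text{ with } f(x^*)\cdot(x-x^*)\ge0\ \text{ for all }x\in K. \tag{1}$$

The function $f$ is *f-monotone* (or cocoercive) with constant $a>0$ if

$$[f(x)-f(y)]\cdot(x-y)\ge a\|f(x)-f(y)\|^2\quad\text{for all }x,y\in K.$$

Magnanti and Perakis [13] showed that for such a function and $0<\rho\le2a$, the map of the projection algorithm,

$$T(x)=Pr_K(x-\rho f(x)),$$

is nonexpansive. They proved the same for the relaxation scheme under a norm condition. Write $x_t=T^t(x_0)$. By Baillon's theorem [1], the averages $S_k=(x_0+\dots+x_k)/(k+1)$ converge to a solution $x_\infty$ of (1).

Unlike strong monotonicity, f-monotonicity permits many solutions, as happens in transportation networks with uncongested links. The algorithm therefore *selects* an equilibrium. The selection matters when the iteration models day-to-day adjustment by travelers. It can take arbitrarily many steps. We ask how far any method can improve on running the algorithm if it must arrive at the same point.

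Finding *some* approximate solution is cheap. Cutting plane methods find an approximate fixed point of a nonexpansive map with a number of evaluations polynomial in $n$ and $\log(1/\epsilon)$ [11]; see also [14]. These methods do not follow the orbit. Quantitative forms of Baillon's theorem (see [9] and its references) concern the averages themselves, not other ways to compute them. Predicting the simplex method [8] or online gradient descent [6] is PSPACE-hard, but those are results about explicit inputs of growing dimension. Optimal evaluation counts are known for differential equations over a fixed time interval [12]. We know of no earlier determination of this count for nonexpansive iterations over long horizons.

We use the oracle model of Nemirovski and Yudin [15]. A method knows $K$, $x_0$, $a$, $\rho$, $k$ and $\epsilon$. It learns about $f$ only by evaluating it at points of $K$, and all other computation is free. It must return a point within $\epsilon$ of one of three targets:

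- **(I)** the iterate $x_k$;
- **(A)** the average $S_k$;
- **(E)** the equilibrium $x_\infty$, given the promise that $\|x_k-x_\infty\|\le\epsilon/2$.

Table I summarizes our results. The lower bounds require $k$ to be large, as specified in Theorems 1 and 2. The upper bounds omit a power of $\log(k/\epsilon)$.

| Task | Lower bound | Upper bound |
|---|---|---|
| (I), deterministic | $\lfloor n/2\rfloor+1$ | $\lfloor n/2\rfloor+1$ |
| (A) and (E), deterministic, $n\ge2$ | $\lceil n/2\rceil$ | $\lfloor n/2\rfloor+1$ |
| (E), randomized, odd $n\ge3$ | $(n-1)/4$ | $(n+1)/2$ |

*Table I. The exponent of $1/\epsilon$ in the number of evaluations, for fixed $n$.*

Section 2 constructs the examples. Section 3 shows that every nonexpansive orbit returns near itself about as often as the orbits in these examples do. Section 4 converts such returns into a method that matches the lower bound. Section 5 treats transportation networks, and Section 6 lists open questions.

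We close with some conventions. Norms are Euclidean; a fixed scaling matrix in the projection algorithm can be removed by a linear change of variables. We write $\lambda=\rho/(2a)\in(0,1]$ and $w_+=\max\{w,0\}$. If $v=x-y$ and $g=\rho f(x)-\rho f(y)$, then f-monotonicity with constant $a$ reads

$$g\cdot v\ge\|g\|^2/(2\lambda). \tag{2}$$

## 2 Lower bounds for the projection algorithm

### 2.1 A curve that few points can cover

Fix a dimension $n'\ge1$ and an integer $q\ge6$, and let $m=\lfloor n'/2\rfloor$. Identify $R^{n'}$ with $\mathbb C^m$ or $\mathbb C^m\times R$. Let $R_s$ multiply the $j$th complex coordinate by $\exp(2\pi iq^js)$, for $j=1,\dots,m$, and fix the real coordinate. Let $\xi$ be the unit vector whose complex coordinates all equal $m^{-1/2}$. If $n'=1$, let $\xi=1$.

**LEMMA 1:**

There is an absolute constant $C_0$ such that for every $p\in R^{n'}$ and $s$ uniform in $[0,1)$,

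$$\Pr\big[\|e^{-s}R_s\xi-p\|\le4/q\big]\le(C_0/q)^{m+1},\qquad \Pr\big[\|R_s\xi-p\|\le4/q\big]\le(C_0/q)^m.$$

**Proof:**

Write $s=\sum_{j\ge0}\alpha_jq^{-j-1}$ in base $q$. The digits are independent and uniform, and $\exp(2\pi iq^js)$ is within $2\pi/q$ of $\exp(2\pi i\alpha_j/q)$.

Fix $s'$ in the first event, and let $s$ be any other point of it. Comparing norms gives $|e^{-s}-e^{-s'}|\le8/q$. Hence $|s-s'|\le22/q$ and $\|R_s\xi-R_{s'}\xi\|\le44/q$. The first bound leaves at most 47 values for $\alpha_0$.

Let $\Delta_j$ be the distance modulo $q$ between the $j$th digits of $s$ and $s'$. The corresponding roots of unity are at least $4\Delta_j/q$ apart. So the second bound gives $\sum_{j=1}^m\Delta_j\le15m$. The number of vectors $z\in\mathbb Z^m$ with $\|z\|_1\le15m$ is at most $2^{15m}\sum_z2^{-\|z\|_1}=(3\cdot2^{15})^m$. This proves the first inequality. The second follows in the same way, with $\alpha_0$ unrestricted. Q.E.D.

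### 2.2 Deterministic methods

We perturb the problem by a function that vanishes wherever the method has looked. This device goes back to Bakhvalov [2].

**THEOREM 1:**

There are absolute constants $c,C>0$ with the following property. Suppose that $K$ contains the unit ball, $\|x_0\|=1$, $0<\epsilon\le c$, and $k\ge C\epsilon^{-n-1}/\lambda$. Consider deterministic methods that are correct for all f-monotone functions with constant $a$.

1. Task (I) requires at least $(c/\epsilon)^{\lfloor n/2\rfloor+1}$ evaluations.
2. If $n\ge2$, each of tasks (A) and (E) requires at least $(c/\epsilon)^{\lceil n/2\rceil}$ evaluations.

**Proof:**

Let $q=\lfloor1/(200\epsilon)\rfloor$. For part 1 take $n'=n$ and $h=k$. For part 2 take $n'=n-1$ and $h=\lfloor\epsilon k\rfloor$. In each case $m+1$ is the claimed exponent, and $h\ge64q^{2m+1}/\lambda$ if $C$ is large. Put

$$U=R_{1/h},\qquad y_t=(1-1/h)^tU^t\xi.$$

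Then $\|U-I\|\le2\pi q^m/h$. For $0\le t<h$ we have $\|y_t\|\ge1/4$. Moreover, $y_t$ is within $8q^m/h\le1/q$ of $e^{-s}R_s\xi$ whenever $t\le hs<t+1$.

Let $D\subset R^{n'}$ have at most $\frac12(q/C_0)^{m+1}$ points. Lemma 1 shows that

$$\mathrm{dist}(y_t,D)\ge3/q\quad\text{for at least half of the indices }0\le t<h. \tag{3}$$

In each part we define a problem from a 1-Lipschitz function $\psi:R^{n'}\to[0,1/q]$. We compare $\psi=0$ with

$$\psi_D(y)=\min\{1/q,\ \|y\|,\ \mathrm{dist}(y,D)\}.$$

*Part 1.* Choose coordinates so that $x_0=\xi$, and let $\Pi$ be the projection onto the unit ball. Define

$$x-\rho f(x)=U\Big[\big(1-\tfrac1h\big)x-\tfrac1{4h}\psi(x)\Pi(x)\Big].$$

The product $\psi\Pi$ is 2-Lipschitz. In the notation of (2), it follows that $g\cdot v\ge\|v\|^2/(2h)$ and $\|g\|\le8q^m\|v\|/h$. Our bound on $h$ now gives (2).

The iterates stay in the unit ball, so the projection onto $K$ is inactive. They have the form $x_t=r_tU^t\xi$, where

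$$r_{t+1}=r_t\big(1-\tfrac1h-\tfrac1{4h}\psi(x_t)\big).$$

If $\psi=0$, then $x_t=y_t$. If $\psi=\psi_D$, then $\|x_t-y_t\|\le1/(4q)$ for $t\le h$. By (3), $\psi_D(x_t)=1/q$ at half of the steps or more. Hence $r_k\le e^{-1/(8q)}\|y_k\|$, and the two $k$th iterates are at least $1/(64q)>2\epsilon$ apart.

Run the method on the problem with $\psi=0$, and let $D$ be the set of points that it evaluates. The two problem functions agree on $D$, so the method returns the same answer for both. Correctness therefore forces $|D|>\frac12(q/C_0)^{m+1}$, which is at least $(c/\epsilon)^{m+1}$ for small $c$.

*Part 2.* Write points as $(y,w)\in R^{n-1}\times R$, with $x_0=(\xi,0)$. Define

$$(y,w)-\rho f(y,w)=\Big(\big(1-\tfrac1h\big)Uy,\ \ w+\tfrac1h(\psi(y)-w)_+\Big).$$

Take two points with difference $v=(v_1,v_2)$, and let $\zeta$ be the corresponding difference of the values of $(\psi(y)-w)_+$. The positive part is nondecreasing and 1-Lipschitz, so $-\zeta v_2\ge\zeta^2-|\zeta|\,\|v_1\|$. Therefore

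$$g\cdot v\ge\frac{\|v_1\|^2-\zeta v_2}{h}\ge\frac{\|v_1\|^2+\zeta^2}{2h},\qquad \|g\|^2\le\Big(\frac{8q^m}{h}\Big)^2\big(\|v_1\|^2+\zeta^2\big).$$

Thus (2) holds.

The iterates are $(y_t,w_t)$, where $w_t$ is nondecreasing and $0\le w_t\le\min\{1,t/h\}/q$. They stay in the unit ball because $\|y_t\|\le1-\frac12\min\{1,t/h\}$. Both choices of $\psi$ satisfy $\psi(y)\le\|y\|$. Hence $w_\infty-w_k\le\|y_k\|\le e^{-1/\epsilon}$, and both problems satisfy the promise in task (E).

If $\psi=0$, then $w_t=0$ for all $t$. If $\psi=\psi_D$, then each index counted in (3) multiplies $1/q-w_t$ by $1-1/h$. So $w_h\ge(1-e^{-1/2})/q\ge1/(3q)$. Since $h\le k/2$, the last coordinates of $S_k$ and $x_\infty$ are both at least $1/(6q)>2\epsilon$. We conclude as in part 1, taking $D$ to be the set of $y$-components of the evaluated points. Q.E.D.

**Remark:**

The two problems in part 2 have the same solution set, the segment $\{(0,w)\in K:w\ge0\}$. The lower bound therefore holds even for a method that is told all the solutions in advance.

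### 2.3 Randomized methods

Random sampling would detect $\psi_D$. Against randomized methods we instead hide a small region in which the problem function changes.

**THEOREM 2:**

There are absolute constants $c,C>0$ with the following property. Let $n=2m+1\ge3$, $0<\epsilon\le c\lambda$, and $k\ge C\epsilon^{-n-1}/\lambda$. Let

$$K=\{(y,w)\in\mathbb C^m\times[0,1]:\ |y_j|\le m^{-1/2}\text{ for all }j\},\qquad x_0=(\xi,0).$$

Suppose that a randomized method makes at most $Q$ evaluations and solves task (E) with probability at least $2/3$ for every f-monotone function with constant $a$. Then $Q\ge(c\lambda/\epsilon)^{(n-1)/4}$.

**Proof:**

Set

$$q=\big\lfloor\tfrac12\sqrt{\lambda/\epsilon}\big\rfloor,\quad \kappa=8/q^2,\quad h=\lceil32q^{2m+2}/\lambda\rceil,\quad \delta=\kappa/(4h),\quad U=R_{1/h}.$$

For $p=R_s\xi$, define

$$\phi(y,w)=(p\cdot y-1+\kappa-w)_+,\qquad \rho f(y,w)=\big(y-(1-\delta)Uy,\,0\big)+\tfrac\lambda2\phi(y,w)\,(p,-1).$$

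The null problem has $\phi=0$, and its limit is the origin. As a function of $y$, the first summand is strongly monotone with modulus $\delta$ and Lipschitz with constant $8q^m/h$. So it satisfies $g\cdot v\ge\|g\|^2/\lambda$. The second summand does too, because $\|(p,-1)\|^2=2$. Their sum therefore satisfies (2).

The iterates obey $w_{t+1}=w_t+\frac\lambda2\phi(y_t,w_t)\le\kappa$. Let $y_t^0=(1-\delta)^tU^t\xi$ be the null orbit. Since projection is nonexpansive, induction gives $\|y_t-y_t^0\|\le w_t$. At $t=\lfloor hs\rfloor$ we have $\|y_t^0-p\|\le\delta h+2\pi q^m/h\le\kappa/2$. Hence $\phi(y_t,w_t)\ge\kappa/2-2w_t$, and

$$w_\infty\ge w_{t+1}\ge\lambda\kappa/4>2\epsilon.$$

For $t\ge1/\delta$ we have $\|y_t\|\le e^{-1}+\kappa<1-\kappa$, so $\phi$ vanishes along the rest of the orbit. Thus $\|x_k-x_\infty\|\le e^{2-k\delta}$. Since $k\delta\ge C/(32\epsilon)$, the promise holds.

If $\phi(y,w)>0$ at a point of $K$, then $\|y-p\|^2<2\kappa=(4/q)^2$. Fix the method's random choices and draw $s$ uniformly. By Lemma 1, the run differs from the run on the null problem with probability at most $Q(C_0/q)^m$. No answer is correct for both problems, so $Q(C_0/q)^m\ge1/3$. Q.E.D.

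## 3 On the recurrence of nonexpansive iterations

A nonexpansive evolution acts as an isometry on its limit set; see Dafermos and Slemrod [7]. We need a quantitative statement for a finite orbit, which might be much thinner in some directions than in others.

In this section, implied constants depend only on $n$, and "avg" denotes the average over $0\le t<\tau$. We extend the dot product bilinearly to complex vectors.

**LEMMA 2:**

Let $X_0,\dots,X_\tau$ lie in the unit ball of $R^n$, and put $G(t,u)=X_t\cdot X_u-X_{t+1}\cdot X_{u+1}$. Suppose that $\delta\ge1/\tau$ and

$$\tau^{-2}\sum_{0\le t,u<\tau}|G(t,u)|\le\delta.$$

Then $R^n$ is an orthogonal sum of lines and planes $V_j$, with numbers $r_j\in(0,1]$ and maps $U_j$, such that the components $X_t^j\in V_j$ satisfy

$$\mathrm{avg}\,\|X_t^j\|=O(r_j),\qquad \mathrm{avg}\,\|X^j_{t+1}-U_jX^j_t\|=O(\delta/r_j). \tag{4}$$

Here $U_j=\pm1$ on a line, and $U_j$ is a rotation on a plane.

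**Proof:**

The claim is trivial if $\delta>1$. Otherwise it suffices to find one subspace $V_1$ satisfying (4) with $r_1\ge\sqrt\delta$. To see this, write $E_t=X^1_{t+1}-U_1X^1_t$. The contribution of $V_1$ to $G(t,u)$ is $-U_1X^1_t\cdot E_u-E_t\cdot X^1_{u+1}$, whose mean absolute value is $O(\delta)$. So the components in $V_1^\perp$ satisfy the hypothesis with $O(\delta)$ in place of $\delta$, and we can use induction on $n$.

Let $N(h)=\mathrm{avg}\,|h\cdot X_t|$ and $N'(h)=\mathrm{avg}\,|h\cdot X_{t+1}|$. These differ by at most $\delta\|h\|$. Let $r\le1$ be the minimum of $N'$ over real unit vectors, attained at $h_0$. If $r^2\le4n^2\delta$, we take the line through $h_0$, with $U_1=1$ and $r_1=\sqrt\delta$. Assume from now on that $r^2>4n^2\delta$; we will take $r_1=r$.

*A linear model.* The set $\{\mathrm{avg}\,\phi_tX_{t+1}:|\phi_t|\le1\}$ has support function $N'$, so it contains the ball of radius $r$. Hence there are weights $|\phi^i_t|\le1/r$ for which $\mathrm{avg}\,\phi^i_tX_{t+1}$ is the $i$th coordinate vector. Let $M$ be the matrix whose $i$th column is $\mathrm{avg}\,\phi^i_tX_t$. Averaging $G$ against these weights in one variable, and then in both, gives

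$$\mathrm{avg}\,|Mh\cdot X_t-h\cdot X_{t+1}|\le\sqrt n\,\|h\|\,\delta/r\quad(h\in\mathbb C^n),\qquad \|M^\top M-I\|\le n\delta/r^2. \tag{5}$$

Thus $M$ is within $n\delta/r^2$ of an orthogonal matrix $\Omega$. Let $J=\lfloor r^2/(4n^2\delta)\rfloor\ge1$. For $j\le J$ we have $\|M^j-\Omega^j\|\le e^{1/(4n)}-1\le1/(2n)$. By (5), $N(Mh)\le N(h)+O(\|h\|\delta/r)$. Consequently $N(M^jh_0)=O(r)$ for all $j\le J$.

*An approximate eigenvector.* The component of $h_0$ in some complex eigenspace of $\Omega$ has length at least $1/n$. Let $e^{i\omega}$ be its eigenvalue, and put

$$h=\frac1J\sum_{0\le j<J}e^{-ij\omega}M^jh_0.$$

Then $1/(2n)\le\|h\|\le2$ and $N(h)=O(r)$. The vector

$$Mh-e^{i\omega}h=\frac{e^{i\omega}}{J}\big(e^{-iJ\omega}M^Jh_0-h_0\big)$$

has length $O(\delta/r^2)$, and $N$ takes the value $O(\delta/r)$ on it. We insert this in the first part of (5), and use the second part to compare $Mh\cdot Mh$ with $h\cdot h$. The result is

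$$\mathrm{avg}\,|h\cdot X_{t+1}-e^{i\omega}h\cdot X_t|=O(\delta/r),\qquad |\sin\omega|\,|h\cdot h|=O(\delta/r^2). \tag{6}$$

*The subspace.* Multiply $h$ by a unit scalar so that $h\cdot h\ge0$. Then $h=b+ib'$ with real orthogonal vectors satisfying $\|b\|\ge\|b'\|$. Both $N(b)$ and $N(b')$ are $O(r)$, and $|\sin\omega|(\|b\|-\|b'\|)=O(\delta/r^2)$.

If $\|b'\|\le\|b\|/2$, then $e^{i\omega}=\pm1+O(\delta/r^2)$. Taking real parts in (6) gives (4) for the line through $b$.

Otherwise let $V_1$ be the span of $b$ and $b'$. In the basis $b/\|b\|$, $b'/\|b'\|$, estimate (6) gives (4) with the matrix

$$\begin{bmatrix}\cos\omega&-\sin\omega\,\|b'\|/\|b\|\\ \sin\omega\,\|b\|/\|b'\|&\cos\omega\end{bmatrix}$$

in place of $U_1$. This matrix is within $O(\delta/r^2)$ of a rotation. Since $\mathrm{avg}\,\|X^1_t\|=O(r)$, replacing it by that rotation preserves (4). Q.E.D.

**THEOREM 3:**

Let $T$ be a nonexpansive self-map of a compact convex set in $R^n$ of diameter at most 1, and let $m=\lfloor n/2\rfloor$. For every orbit, every integer $\tau\ge1$, and $0<\theta\le1/2$,

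$$\#\{s\in\{0,\dots,\tau\}:\ \|x_{\tau+s}-x_\tau\|\le\theta\}\ \ge\ c_n\,\tau\Big(\frac{\theta}{\log(1/\theta)}\Big)^{m+1},$$

where $c_n>0$ depends only on $n$.

**Proof:**

Let $x^*$ be a fixed point and put $X_t=x_t-x^*$. Then $2G(t,u)=d_t+d_u-d_{tu}$, where

$$d_t=\|X_t\|^2-\|X_{t+1}\|^2\ge0,\qquad d_{tu}=\|x_t-x_u\|^2-\|x_{t+1}-x_{u+1}\|^2\ge0.$$

The $d_t$ sum to at most 1, and so do the $d_{tu}$ along each diagonal. So Lemma 2 applies with $\delta=2/\tau$.

Let $\mathbb E$ denote the average over $0\le t<\tau/2$. For $0\le\sigma\le\tau/2$, (4) gives

$$\mathbb E\|X^j_{t+\sigma}-X^j_t\|=O\Big(\min\Big\{r_j,\ \ r_j\|U_j^\sigma-I\|+\frac{\sigma}{\tau r_j}\Big\}\Big). \tag{7}$$

*Choice of shifts.* Let $\eta=2^{-I}$ with $I\ge1$ an integer. Call a plane *wide* if $r_j\ge\eta$. If there are fewer than $m$ wide planes, put $r=\eta$. Otherwise let $r$ be the smallest $r_j$ among the planes, or 1 if $m=0$. Let $B_0$ be the set of integers $0\le s\le\eta r\tau/8$ with $\|U_j^s-I\|\le\eta/r_j$ for every wide plane.

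For each wide plane, divide the circle of rotations into at most $8r_j/\eta$ arcs of length at most $\eta/r_j$. Classify the integers in $[0,\eta r\tau/8]$ by the arcs containing the $U_j^s$. Take a largest class and subtract its least member from all its members. This shows that

$$|B_0|\ge\frac{\eta r\tau}{8}\prod_{j\text{ wide}}\frac{\eta}{8r_j}\ge\tau(\eta/8)^{m+1}.$$

Write $\Delta_\sigma(t)=\|x_{t+\sigma}-x_t\|$, which lies in $[0,1]$ and is nonincreasing in $t$. We claim that

$$\mathbb E\,\Delta_{2s}=O(I\eta)\quad\text{for all }s\in B_0. \tag{8}$$

If there are fewer than $m$ wide planes, or if $n$ is even, then (7) bounds every component by $O(\eta)$. Here we use that $U_j^{2s}=1$ on a line.

*The remaining line.* In the only other case, there are $m$ wide planes and one line. Write $X_t=(y_t,z_t)$, with $z_t\in R$ the component on the line. Let $\sigma=Js$, where $1\le J\le1/\eta$ is an integer, and set

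$$e(t)=2\sum_{i=1}^4\|y_{t+i\sigma}-y_t\|+[\Delta_\sigma(t)-\Delta_\sigma(t+3\sigma)]+[\Delta_{2\sigma}(t)-\Delta_{2\sigma}(t+2\sigma)].$$

Since $4\sigma\le\tau/2$, estimate (7) and telescoping give $\mathbb E\,e=O(J\eta+\sigma/\tau)=O(J\eta)$.

Fix $t$ and write $z^i=z_{t+i\sigma}$ for $0\le i\le4$. Each $|z^{i+1}-z^i|$ lies in $[\Delta_\sigma(t)-e(t),\Delta_\sigma(t)]$, and each $|z^{i+2}-z^i|$ is at least $\Delta_{2\sigma}(t)-e(t)$.

If $z^0,\dots,z^4$ is strictly monotone, then $\Delta_{4\sigma}(t)\ge2\Delta_{2\sigma}(t)-2e(t)$. If not, two consecutive increments have a nonpositive product. Then some $|z^{i+2}-z^i|$ is at most $e(t)$, so $\Delta_{2\sigma}(t)\le2e(t)$. In both cases $2\Delta_{2\sigma}(t)\le\Delta_{4\sigma}(t)+4e(t)$. Therefore

$$\frac{\mathbb E\,\Delta_{2Js}}{J}\le\frac{\mathbb E\,\Delta_{4Js}}{2J}+O(\eta).$$

Summing over $J=1,2,4,\dots,2^{I-1}$ proves (8).

Finally, $\Delta_{2s}(\tau)\le\mathbb E\,\Delta_{2s}$ and $2s\le\tau$. We obtain the theorem by taking $\eta$ to be a sufficiently small constant multiple of $\theta/\log(1/\theta)$, rounded down to a power of two. Q.E.D.

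## 4 On the sharpness of the lower bounds

In this section $K$ has diameter at most 1, $T:K\to K$ is any nonexpansive map, and implied constants are absolute. We extend $T$ to $R^n$ by composing it with $Pr_K$. One evaluation of $T$ costs one evaluation of $f$ for the projection algorithm, and one subproblem for the relaxation scheme.

### 4.1 Certificates

Suppose that $T$ is known on a finite set $D$. For a probability distribution $\pi_t$ on $D$, let $p$ have law $\pi_t$, and define

$$\bar p_t=\mathbb E\,p,\qquad b_t=\mathbb E\,T(p)\in K,\qquad \nu_t=\mathbb E\|p-\bar p_t\|^2-\mathbb E\|T(p)-b_t\|^2.$$

A nonexpansive map does not increase variance, so $\nu_t\ge0$. For all $u,u'\in R^n$,

$$\mathbb E\big[\|u-p\|^2-\|u'-T(p)\|^2\big]=\|u-\bar p_t\|^2-\|u'-b_t\|^2+\nu_t. \tag{9}$$

This is a form of the transportation formula of Burachik, Sagastizábal and Svaiter [5].

**Definition 1.** *A certificate of length $L$ on $D$ consists of a point $b_0\in K$ and distributions $\pi_1,\dots,\pi_L$ on $D$. Its defects are $e_t=\|\bar p_t-b_{t-1}\|+\nu_t$.*

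The defects can be computed without further evaluations.

**LEMMA 3:**

If $e=e_{t_1+1}+\dots+e_t\le1$, then every orbit $(z_t)$ of $T$ satisfies

$$\|z_t-b_t\|\le\|z_{t_1}-b_{t_1}\|+2\sqrt e.$$

**Proof:**

With $u=z_{t-1}$ and $u'=z_t$, the left side of (9) is nonnegative. Hence

$$\|z_t-b_t\|^2\le\big(\|z_{t-1}-b_{t-1}\|+\|\bar p_t-b_{t-1}\|\big)^2+\nu_t.$$

For nonnegative numbers, $\sqrt{(\alpha+\sqrt\beta)^2+\nu}\le\alpha+\sqrt{\beta+\nu}$. By induction, the distance grows by at most $\sum_j\|\bar p_j-b_{j-1}\|+(\sum_j\nu_j)^{1/2}\le e+\sqrt e$. Q.E.D.

### 4.2 Long certificates from few evaluations

The next proof uses a convex relaxation of the orbit, in the spirit of Brezis and Ekeland [4]. We reduce its dimension by repeated convolution, a standard device in additive combinatorics [16, Chapter 4]. We also use Grünbaum's theorem [10]: a halfspace that omits the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

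**LEMMA 4:**

Let $0<\theta\le1$, and let $\tau,\ell,L$ be positive integers with $L\ge\ell\tau$ and $\ell\ge20+3\log_2(L/\theta)$. Put $H=\ell\tau+1$. Suppose that we are given $\hat z\in K$ and a nonempty set $B\subseteq\{0,\dots,\tau\}$, and that an orbit $(z_t)$ in $K$ satisfies

$$\|z_0-\hat z\|\le\theta,\qquad \|z_s-z_0\|\le\theta\ \text{ for all }s\in B.$$

Then $O(n\ell L/|B|)$ evaluations of $T$ produce a set $D$ that carries a certificate of length $L$ with

$$\|b_0-z_H\|^2+\sum_{t=1}^Le_t\le20\ell^2\theta^2.$$

**Proof:**

Place the origin at $\hat z$, so that $K$ lies in the unit ball. Set

$$M=H+L,\qquad N=M+H\le5L,\qquad \gamma=4\ell^2\theta^2,\qquad \varrho=\theta^2/(100N).$$

*A subspace.* Consider sequences $W=(u_t,\sigma_t)_{t\in\mathbb Z_N}$ with values in $R^n\times R$, under the Euclidean norm. Let $P$ be the law of the sum of $\ell$ independent uniform elements of $B$, and define $\bar W_t=\sum_sP(s)W_{t+s}$. This operation multiplies the $j$th Fourier coefficient by $\mu_j^\ell$, where $\mu_j=|B|^{-1}\sum_{s\in B}e^{2\pi ijs/N}$.

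By Parseval's identity, at most $4N/|B|$ frequencies have $|\mu_j|\ge1/2$. Let $\mathcal E$ be the space of real sequences with Fourier support in these frequencies. Then

$$\dim\mathcal E\le4(n+1)N/|B|,\qquad \mathrm{dist}(\bar W,\mathcal E)\le2^{-\ell}\|W\|. \tag{10}$$

*The evaluations.* Write $v_t=\sigma_t-\|u_t\|^2$. For each $p$, the function

$$c_{t,p}(W)=v_t+\|u_t-p\|^2-v_{t+1}-\|u_{t+1}-T(p)\|^2$$

is affine in $W$. Let $\mathcal C(D)$ be the convex set of all $W\in\mathcal E$ satisfying

$$\|u_t\|\le3,\quad|\sigma_t|\le40N\quad(t\in\mathbb Z_N),\qquad \sigma_0\le2\gamma,\qquad v_M\ge4\gamma,$$

$$c_{t,p}(W)\ge-\gamma/M\quad(0\le t<M,\ p\in D).$$

Start with $D=\{0\}$. As long as the volume of $\mathcal C(D)$ is at least that of a ball of radius $\varrho$ in $\mathcal E$, let $W$ be its centroid. Since $v_M-v_0\ge2\gamma$, some $t<M$ has $v_{t+1}-v_t\ge2\gamma/M$. Evaluate $T$ at $p=u_t$ and add $p$ to $D$. Then $c_{t,p}(W)\le-2\gamma/M$, so the centroid is cut off.

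The initial set lies in a ball of radius $41N^{3/2}$. By Grünbaum's theorem, the process stops after $O(\ell\dim\mathcal E)=O(n\ell L/|B|)$ evaluations. Let $D$ be the final set. Its points have norm at most 3.

*A bound for all sequences.* Let $u_{H-1}=z_{H-1}$, and let $u_H,\dots,u_M$ be any points of norm at most 2. We claim that

$$\Phi(u):=\sum_{t=H}^M\ \min_{p\in D}\big(\|u_{t-1}-p\|^2-\|u_t-T(p)\|^2\big)\le5\gamma. \tag{11}$$

Suppose not. Extend the sequence by $u_t=z_t$ for $0\le t<H$ and by $u_t=T(u_{t-1})$ for $M<t<N$. Let $v_t$ be zero for $t<H$, the partial sum in (11) for $H\le t\le M$, and $\Phi(u)$ for $t>M$. This defines a sequence $W$ with $\|u_t\|\le2$ and $|\sigma_t|\le30N$. By construction and nonexpansiveness, $c_{t,p}(W)\ge0$ for $0\le t<N-1$ and $p\in D$.

The measure $P$ is supported in $[0,H-1]$, so $c_{t,p}(\bar W)\ge0$ for $t<M$. For $s\in B$ and all $t\ge0$ we have $\|z_{t+s}-z_t\|\le\theta$. Hence $\|z_s\|\le(\ell+1)\theta$ on the support of $P$, and $\bar\sigma_0\le\gamma$. Jensen's inequality gives $\bar\sigma_M-\|\bar u_M\|^2\ge\Phi(u)>5\gamma$.

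A perturbation of $\bar W$ of norm at most $2\varrho$ changes each constraint function by at most $20\varrho$. It therefore preserves all the inequalities that define $\mathcal C(D)$. By (10) and the choice of $\ell$, the sequence $\bar W$ is within $\varrho$ of $\mathcal E$. So $\mathcal C(D)$ contains a ball of radius $\varrho$, contrary to the stopping rule. This proves (11).

*Duality.* Replace the minimum with index $H+j$ in (11) by an expectation under a distribution $\pi_j$, for $0\le j\le L$. The resulting function is affine in $(\pi_0,\dots,\pi_L)$. It is concave in $(u_H,\dots,u_M)$, because all its quadratic terms cancel except $-\|u_M\|^2$. By the minimax theorem and (9), some choice of the distributions satisfies

$$\|z_{H-1}-\bar p_0\|^2+\sum_{j=0}^L\nu_j+\sum_{j=1}^L\ \max_{\|u\|\le2}\big(\|u-\bar p_j\|^2-\|u-b_{j-1}\|^2\big)\le5\gamma.$$

Here we have taken $u_M=b_L$. Choosing $u$ at distance $1/2$ from $b_{j-1}$, directly away from $\bar p_j$, shows that the $j$th maximum is at least $\|\bar p_j-b_{j-1}\|$. Also $\|b_0-z_H\|^2\le\|z_{H-1}-\bar p_0\|^2+\nu_0$ by (9). Since $5\gamma=20\ell^2\theta^2$, the lemma follows. Q.E.D.

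### 4.3 The prediction method

Lemma 4 loses a factor of order $\ell$ in accuracy. To keep this loss from compounding, we restart on a stretch of the certificate with an unusually small defect.

**LEMMA 5:**

Let $k\ge2$ and $0<\epsilon\le1/2$. Put $\ell=\lceil C\log(k/\epsilon)\rceil$ for a large absolute constant $C$, and put $\theta=\epsilon/(15\ell^2)$. Suppose that for some $\beta\in(0,1]$, every orbit $(z_t)$ in $K$ and every $\tau\ge1$ satisfy

$$\#\{s\in\{0,\dots,\tau\}:\ \|z_{\tau+s}-z_\tau\|\le\theta/2\}\ge\beta\tau.$$

Then $O(n\ell^5/\beta)$ evaluations determine each of $x_0,\dots,x_k$ within $\epsilon$.

**Proof:**

We run stages $\tau=1,2,4,\dots$. Stage $\tau$ starts with a point $z_0\in K$ and with points $\hat z_t\in K$ that are within $\theta/8$ of $z_t=T^t(z_0)$ for $0\le t\le(\ell+2)\tau$. The first stage takes $z_0=x_0$ and computes these points directly.

STEP 1: Let $B=\{s\in\{0,\dots,\tau\}:\|\hat z_{\tau+s}-\hat z_\tau\|\le3\theta/4\}$. Then $|B|\ge\beta\tau$, and $\|z_{\tau+s}-z_\tau\|\le\theta$ for $s\in B$.

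STEP 2: Apply Lemma 4 to the orbit that starts at $z_\tau$, with $L=5120\,\ell^2\cdot2(\ell+2)\tau$. This costs $O(n\ell^4/\beta)$ evaluations. Choose any certificate on the resulting set with

$$\|b_0-\hat z_{\tau+H}\|\le5\ell\theta,\qquad \sum_te_t\le20\ell^2\theta^2.$$

Lemma 4 shows that one exists. By Lemma 3, $\|z_{\tau+H+t}-b_t\|\le15\ell\theta$ for $0\le t\le L$.

STEP 3: Divide the certificate into $5120\,\ell^2$ blocks of length $2(\ell+2)\tau$. Some block, beginning just after an index $t_1$, has total defect at most $\theta^2/256$. By Lemma 3, the orbit of $b_{t_1}$ stays within $\theta/8$ of the points $b_t$ throughout that block. Report $\hat z_0,\dots,\hat z_{\tau+H-1}$ and then $b_0,\dots,b_{t_1}$. Start stage $2\tau$ from $b_{t_1}$, at the time of that last report.

Each stage advances time by at least $\tau$. So $\lceil\log_2(k+1)\rceil\le\ell$ stages suffice, and $\tau\le k$ in all of them. In particular $L=O(\ell^3k)$, so the condition on $\ell$ in Lemma 4 holds when $C$ is large.

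Each restart displaces the orbit by at most $15\ell\theta$, and $T$ does not amplify these displacements. The total error is at most $15\ell^2\theta=\epsilon$. Q.E.D.

**THEOREM 4:**

Let $K\subset R^n$ be compact and convex with diameter at most 1, let $k\ge2$, and let $0<\epsilon\le1/2$. A deterministic method computes each of $x_0,\dots,x_k$ within $\epsilon$, and solves tasks (I), (A) and (E), with the following numbers of evaluations.

1. For any nonexpansive $T:K\to K$, it uses at most
$$C_n\,\epsilon^{-(m+1)}\log^{3m+8}(k/\epsilon),\qquad m=\lfloor n/2\rfloor,$$
where $C_n$ depends only on $n$. This covers the projection algorithm and the relaxation scheme under the hypotheses of [13, Theorems 3 and 5].

2. For the projection algorithm with an f-monotone gradient $f=\nabla F$ and $\rho\le a$, it uses $O\big(n\epsilon^{-1}\log^7(k/\epsilon)\big)$.

**Proof:**

It suffices to approximate the iterates. Averaging the approximations solves task (A), and accuracy $\epsilon/2$ solves task (E).

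For part 1, Theorem 3 allows us to take $\beta$ of order $(\epsilon/\ell^3)^{m+1}$ in Lemma 5.

For part 2, $F$ is convex and its gradient is $(1/a)$-Lipschitz. The standard estimates for gradient projection [3, Lemma 2.3 and Theorem 3.1] state that every orbit satisfies

$$F(z_t)-\min_KF\le\frac1{2\rho t},\qquad F(z_t)-F(z_{t+1})\ge\frac{\|z_{t+1}-z_t\|^2}{2\rho}.$$

Hence $\sum_{j\ge t}\|z_{j+1}-z_j\|^2\le1/t$. The step lengths are nonincreasing, so taking $t=\lceil\tau/2\rceil$ gives $\|z_{\tau+s}-z_\tau\|\le2s/\tau$. We may therefore take $\beta=\theta/4$. Q.E.D.

**Remarks:**

1. The factor $1/\epsilon$ in part 2 is necessary for deterministic methods in task (I). This follows from Theorem 1 with $n=1$, where every continuous function is a gradient.

2. The method manipulates sequences whose length grows with $k$. Theorem 4 is not a bound on running time. It shows that no example can raise the exponent in part 1 of Theorem 1 while $k$ remains polynomial in $1/\epsilon$.

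## 5 Applications in transportation networks

Consider one origin-destination pair joined by $N\ge3$ parallel links, with demand $\sqrt{N(N-1)}$. The feasible flows form a simplex of dimension $n=N-1$ whose inscribed ball has radius 1. Start the algorithm on the boundary of this ball.

The functions in Theorem 1 are defined on all of $R^n$, so we can regard them as link cost vectors whose components sum to zero. Adding one large constant to every cost makes the costs positive. This changes neither f-monotonicity nor the iterates. Theorems 1 and 4 now give the following statement.

**Proposition 1:**

Fix an even $N\ge4$. Let $\epsilon$ be small and let $k\ge C\epsilon^{-N}/\lambda$. For f-monotone link costs on this network, the number of cost evaluations that a deterministic method needs for task (E) is $\epsilon^{-N/2}$, up to constants and a power of $\log(k/\epsilon)$.

The asymmetry of the costs causes this growth. Separable, nondecreasing Lipschitz costs are f-monotone gradients, even if some links are uncongested. For them, when $\rho\le a$, the exponent of $1/\epsilon$ is at most 1 for every $N$.

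## 6 Conclusions and open questions

In fixed dimension, the points produced by the algorithms of [13] can be found with a number of evaluations that is polylogarithmic in the number of steps. The price is a power of $1/\epsilon$ that grows with the dimension. For deterministic methods and the projection algorithm, we have determined this power for the iterates in every dimension. For the averages and the selected equilibrium, we have determined it in odd dimensions $n\ge3$.

Three questions remain open.

1. In even dimensions, where between $n/2$ and $n/2+1$ is the exponent for tasks (A) and (E)?
2. What is the exact exponent for randomized methods?
3. Can the arithmetic work for task (I) also be made polylogarithmic in $k$?
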